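# THE EXACT GUARANTEED GAIN OF LARGE DIMENSIONAL TRANSFER LEARNING FOR A BALANCED GAUSSIAN TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The limiting error of transfer learning with optimized class labels is known, but a limit does not tell whether weakly related sources help or harm. We settle this question for a fixed number of Gaussian classes with identity covariance, sample sizes proportional to the dimension $p$, and two equally likely, equally sampled target classes. We construct a linear classifier which, for all large $p$, has strictly smaller expected error than the target-only nearest-mean rule at every configuration with distinct target means. On bounded configurations with separated target means, it comes within $p^{-1+o(1)}$ of the best labels and gains at least $(\Gamma-o(1))/p$, with $\Gamma$ explicit. A lower bound over all classifiers, taken near configurations with unrelated sources, shows that $\Gamma$ cannot be improved.

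***Index Terms***— Transfer learning; negative transfer; large dimensional statistics; minimax lower bounds.

## 1. INTRODUCTION

Couillet [1] studied a least squares support vector machine trained jointly on the source and target classes of a Gaussian mixture. He found that the best regularization reduces it to a matched filter, computed the optimal label of each class, and proposed to estimate these labels from the data. In his example with orthogonal means and a balanced target, the optimal source labels vanish and transfer brings nothing in the limit.

Label optimization was extended to multi-task learning in [2, 3]. Nguyen and Couillet [4] derived by the cavity method that it reaches the limiting Bayes risk on symmetric mixtures. Related asymptotics for discriminant analysis appear in [5, 6], and the cost of not knowing the source similarity is studied for estimation in [7]. Limits and rates of this kind do not determine the *sign* of the gain due to the sources when that gain is small. They leave open whether the optimum of [1] can be reached with no risk of negative transfer, and how much gain can be guaranteed.

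Classical results might suggest that nothing can be guaranteed, since the nearest-mean rule is admissible [8, 9]. There, however, the class of the test point is a parameter, so both class-wise errors must be controlled. Here, as in [3, 4], the criterion is their average. This leaves room for shrinkage in the manner of Stein [10]. Our threshold correction along a random direction borrows its idea from Brown's ancillarity paradox [11]. Matching a constant-risk rule with a least favorable prior is also classical; see [12] for a second-order instance in estimation.

For a balanced Gaussian target and proportional sample sizes, we (i) construct labels and a threshold that reach the optimum of [1] and, for large $p$, never cause negative transfer, (ii) find the largest gain that any classifier can guarantee, with its exact leading constant, and (iii) show that neither plug-in labels nor a separate centering of the target can give such a guarantee.

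## 2. MODEL AND PRELIMINARIES

We observe $n_a$ independent samples of $\mathcal N(\mu_a,I_p)$, with average $\bar x_a$, for $a=1,\dots,k$. The matrix $M=[\mu_1,\dots,\mu_k]$ is unknown. Classes $1,2$ are the target, with $n_1=n_2$, and the other $r=k-2\ge1$ classes are the sources. Set

$$\delta=\tfrac12(\mu_1-\mu_2),\qquad \nu=\tfrac12(\mu_1+\mu_2),\qquad \Theta=[\nu-\mu_3,\dots,\nu-\mu_k].$$

Let $d,u,T$ be the same quantities with $\bar x_a$ in place of $\mu_a$. With $s=1/(2n_1)$, we have $d\sim\mathcal N(\delta,sI_p)$ and $z\equiv u-\nu\sim\mathcal N(0,sI_p)$, and $d$ is independent of $(u,T)$. The sources are called *unrelated* if $\Theta^\top\delta=0$.

The test point is $x\sim\mathcal N(\nu+\epsilon\delta,I_p)$, where $\epsilon=\pm1$ is uniform. A classifier $\psi$ is any guess of $\epsilon$, possibly randomized, based on $x$ and the training data. Its error $R(\psi)=\mathrm P(\psi\ne\epsilon)$ is a function of $M$.

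A *hyperplane* $(w,b)$ guesses the sign of $w^\top(x-u)+b$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Given the training data, the hyperplane is correct with probability

$$F(A,B)=\tfrac12[\Phi(A+B)+\Phi(A-B)],\qquad A=\frac{w^\top\delta}{\|w\|},\quad B=\frac{b-w^\top z}{\|w\|}. \tag{1}$$

The *nearest-mean rule* is $(d,0)$, the optimized rule of [1] in the absence of sources. We denote its error by $R_0$ and its values in (1) by $A_0,B_0$. The conditional gain of a hyperplane is $\Delta=F(A,B)-F(A_0,B_0)$.

As the class labels vary, the matched filters of [1] have normal vectors $\sum_a y_a\bar x_a$ with $\sum_a y_a=0$. These fill the column space of $[d,T]$. Let $\Pi$ be the orthogonal projector onto that space. By (1), no choice of labels and threshold, even one that uses $M$, has error below

$$R_\star=\mathrm E\,\Phi(-\|\Pi\delta\|).$$

Under the assumptions of [1], $R_\star$ converges to the optimal limiting error found there. Indeed, $4\|\Pi\delta\|^2$ is the maximum of a Rayleigh quotient and tends in probability to the number $\zeta$ of [1, Sec. 3.2]. Theorem 1 and Eq. (3) of [1] give the corresponding error $\Phi(-\sqrt\zeta/2)$.

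We call a hyperplane *odd* if $(w,b)$ changes sign when $d$ does, with $u,T$ fixed. Then $\Delta$ is odd in $d$. Since $F(0,B)=\frac12$, we always have $|\Delta|\le\|\delta\|$. Pairing $d$ with $-d$ in the Gaussian density gives, for every integrable $\Xi$ that is odd in $d$,

$$\mathrm E\,\Xi=\mathrm E[\Xi\tanh(d^\top\delta/s)]. \tag{2}$$

## 3. MAIN RESULTS

### 3.1. Technical results

**Assumption 1 (Growth Rate)** *The number $k\ge3$ is fixed, $n_1=n_2$, and each $p/n_a$ has a finite positive limit as $p\to\infty$.*

Write $\mathbf 1$ for the all-ones vector of $\mathbb R^r$, and put

$$\sigma=ps,\quad D=\operatorname{diag}(p/n_3,\dots,p/n_k),\quad \rho=\|\delta\|^2,\quad G=\Theta^\top\Theta,\quad \Lambda=\rho+\operatorname{tr}G,$$

$$S=\mathrm E\,T^\top T=G+\sigma\mathbf 1\mathbf 1^\top+D,\qquad q=(\mathbf 1^\top S^{-1}\mathbf 1)^{-1},$$

$$\lambda=\frac{\rho}{\rho+\sigma},\qquad f=\frac{1}{\sqrt{\rho+\sigma}}\,\phi\Big(\frac{\rho}{\sqrt{\rho+\sigma}}\Big),\qquad \kappa=\sqrt{1+\rho^2/q}.$$

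The constant that governs the problem is

$$\Gamma=\Gamma(\rho,G)=\frac{\sigma^2f}{\rho}\Big(\sqrt{1+\rho^2/q}-1\Big).$$

Finally, let $\mathcal B_K=\{M:\rho\ge1/K,\ \Lambda\le K\}$.

**Theorem 1 (Guaranteed gain)** *Let Assumption 1 hold, and let $\hat\psi$ be the classifier of Section 3.3, a matched filter with data-dependent labels and threshold.*

*(i) There is $p_0$, depending only on the sequence of sample sizes, such that $R(\hat\psi)<R_0$ for all $p\ge p_0$ and all $M\in\mathbb R^{p\times k}$ with $\mu_1\neq\mu_2$.*

*Moreover, for each fixed $K$, uniformly over $M\in\mathcal B_K$:*

*(ii) $R(\hat\psi)\le R_\star+p^{-1+o(1)}$;*

*(iii) $p\,(R_0-R(\hat\psi))\ge\Gamma(\rho,G)-O(p^{-1/4})$.*

**Theorem 2 (Lower bound)** *Let Assumption 1 hold. Fix $\rho_0>0$ and a positive semidefinite $r\times r$ matrix $G_0$, and let*

$$\mathcal U_p=\{M:\ |\rho-\rho_0|+\|G-G_0\|+\|\Theta^\top\delta\|\le p^{-1/3}\}.$$

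*Then*

$$\sup_\psi\ \inf_{M\in\mathcal U_p}\ p\,(R_0-R(\psi))=\Gamma(\rho_0,G_0)+O(p^{-1/4}).$$

*The supremum is over all classifiers, which may be nonlinear and may depend on $\rho_0,G_0$.*

These statements have the following consequences.

- Part (i) has no error term and no bound on the means. It covers unrelated sources, arbitrarily distant sources and arbitrarily close target classes.
- One classifier attains the constant of Theorem 2 for every $(\rho_0,G_0)$. Requiring (i) and (ii) costs nothing in that constant.
- Since $q=\min\{y^\top Sy:\mathbf 1^\top y=1\}$, it is asymptotically the squared distance from $u$ to the affine hull of the source averages. Adding a source never decreases $\Gamma$. As $q>\sigma$, the constant $\Gamma$ remains bounded however many sources there are.

Informally, the gain exists because the nearest-mean rule rests on two incompatible premises. Its direction is appropriate when $\delta$ is oriented at random relative to $\Theta$, which makes $\Theta^\top\delta$ of order $p^{-1/2}$. Its threshold is appropriate when nothing is known about $\Theta^\top\delta$.

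### 3.2. Limits of label optimization

Insert the unbiased estimates $\bar x_a^\top\bar x_b-1_{\{a=b\}}p/n_a$ of $\mu_a^\top\mu_b$ into the optimal matched filter of [1], and center the threshold accordingly. (In [1] the diagonal is estimated by sample splitting; we use the known noise variance.) This gives the *plug-in hyperplane*

$$w_{\rm pl}=d-c_*d_\perp,\qquad b_{\rm pl}=\sigma c_*\mathbf 1^\top(T^\top T)^{-1}T^\top d,$$

where $d_\perp=d-T(T^\top T)^{-1}T^\top d$ and $c_*=\sigma/\|d_\perp\|^2$.

**Proposition 1 (Negative transfer of plug-in labels)** *Under Assumption 1, uniformly over $M\in\mathcal B_K$ with unrelated sources, the plug-in error satisfies*

$$p\,(R_0-R_{\rm pl})=-\frac{\sigma^2f}{2\rho}\big(r+\lambda\operatorname{tr}S^{-1}G\big)+o(1).$$

The loss is thus of the same order as the guaranteed gain, and its constant grows linearly in the number of sources.

The method of [1] centers all classes together, so it retains the position of the sources relative to the target. This information is indispensable.

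**Proposition 2 (Separate centering)** *Fix $p$ and the sample sizes, with $n_1=n_2$. Suppose that $\psi$ is unchanged when the target samples and $x$ are translated by a common vector while the source samples stay in place. If $R(\psi)\le R_0$ for all $M$, then $R(\psi)=R_0$ for all $M$.*

### 3.3. Construction of the classifier

Define

$$\beta=\frac{\sigma}{\kappa q},\qquad \alpha=\frac{\beta\rho}{q(1+\kappa)}.$$

From $\rho^2=q(\kappa^2-1)$ we obtain

$$\alpha=\frac{\beta(\kappa-1)}{\rho},\qquad \beta^2+q\alpha^2=\frac{2\sigma\alpha}{\rho},\qquad \Gamma=f\sigma\kappa q\alpha=f\sigma(\rho\beta-q\alpha). \tag{3}$$

Let $t$ be $u$ minus its projection on the affine hull of $\bar x_3,\dots,\bar x_k$. Then $t=T\hat\pi$, where $\hat\pi=\hat q(T^\top T)^{-1}\mathbf 1$ and $\hat q=\|t\|^2=(\mathbf 1^\top(T^\top T)^{-1}\mathbf 1)^{-1}$. Put $\hat\rho=\|d\|^2-\sigma$, and let $\hat\alpha,\hat\beta$ be $\alpha,\beta$ evaluated at $(\hat\rho,\hat q)$. The *equalizer hyperplane* is

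$$w_{\rm eq}=d+\hat\alpha\,(d^\top t)\,t,\qquad b_{\rm eq}=(\sigma\hat\alpha+\hat\beta)\,d^\top t.$$

With $\tau=\exp\sqrt{\log p}$, the *active hyperplane* is the plug-in one if $\sqrt p\,\|T^\top d\|>\tau$, and the equalizer otherwise.

The active hyperplane will be used only where our expansions apply. Let $\ell=\log\log p$, $\hat\Lambda=\hat\rho+\operatorname{tr}(T^\top T-D)-r\sigma$, and

$$\chi=\exp\big\{-(\log p)^3\big[(1/\ell-\hat\rho)_++(\hat\Lambda-\ell)_+\big]\big\}. \tag{4}$$

A last hyperplane has a tiny but everywhere positive gain, which pays for all exceptional events. With $d_0=d/\|d\|$, $t_1=u-\bar x_3$ and $W=(1+\|t_1\|^2-(d_0^\top t_1)^2)^{1/2}$, this *reserve hyperplane* is

$$w_{\rm res}=d_0,\qquad b_{\rm res}=p^{-3}e^{-\|d\|^2}\frac{d_0^\top t_1}{W\sqrt{1+\|t_1\|^2}}.$$

The classifier $\hat\psi$ uses the reserve hyperplane with probability $1/p$. Otherwise it uses the active hyperplane with probability $\chi$, and the nearest-mean rule with probability $1-\chi$. These coins can be generated from the within-class residuals, which are independent of the class averages. All the hyperplanes above are odd, and $\chi$ is even in $d$.

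## 4. PROOFS

Throughout, $p$ is large. The constants $c,C>0$ do not depend on $p$ or $M$.

### 4.1. The reserve hyperplane

**Lemma 1** *For all large $p$ and all $M$, $\ \mathrm E\Delta_{\rm res}\ge p^{-5}\rho\,e^{-2\Lambda}$.*

*Proof.* Condition on $\bar x_3$ and put $\theta=\nu-\bar x_3$, so that $t_1=\theta+z$. Write $b=b_{\rm res}$. Let $d'$ be the component of $d$ orthogonal to $t_1$. Since $W^2=1+\|t_1\|^2\sin^2\angle(d,t_1)$,

$$W^2\ge(1+\|t_1\|^2)\,\|d'\|^2/\|d\|^2. \tag{5}$$

Given $t_1$, the variable $\|d'\|^2/s$ stochastically dominates a chi-square with $p-1$ degrees of freedom.

We have $|\partial_B^2F|=\frac12|\phi'(B+A)-\phi'(B-A)|\le|A|$. Hence

$$\Delta_{\rm res}=b\,\partial_BF(A_0,B_0)+\mathcal R,\qquad|\mathcal R|\le\|\delta\|\,b^2,$$

and both terms are odd in $d$.

*The remainder.* By (2), (5) and $|b|\le p^{-3}e^{-\|d\|^2}/W$,

$$|\mathrm E\mathcal R|\le\frac{\rho}{sp^6}\,\mathrm E\Big[\frac{\|d\|^3e^{-2\|d\|^2}}{\|d'\|^2(1+\|t_1\|^2)}\Big].$$

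The weight $e^{-2\|d\|^2}$ changes the law of $d$ to $\mathcal N(\frac{\delta}{1+4s},\frac{s}{1+4s}I_p)$, times a factor of at most $e^{-2\rho/(1+4s)}$. Under this law, Cauchy–Schwarz and $ps\asymp1$ bound the conditional mean of $\|d\|^3/\|d'\|^2$ by $C(1+\rho)^{3/2}$. Also $1+\|\theta\|^2\le2(1+\|t_1\|^2)(1+\|z\|^2)$. Therefore

$$|\mathrm E\mathcal R|\le Cp^{-5}\rho\,e^{-1.8\rho}/(1+\|\theta\|^2). \tag{6}$$

*The linear term.* Let $z_0=d_0^\top z=-B_0$. It is $\mathcal N(0,s)$ and independent of $(d,z-z_0d_0)$, and this pair determines $W$. We have

$$\partial_BF(A_0,B_0)=\phi(A_0)e^{-z_0^2/2}\sinh(A_0z_0).$$

As a function of $z_0$, the offset $b$ has derivative $p^{-3}e^{-\|d\|^2}W(1+\|t_1\|^2)^{-3/2}>0$. Apply (2), symmetrize in $z_0$, and use $|\sinh y|\ge|y|$. Since $A_0$ has the sign of $d^\top\delta$, this gives

$$\mathrm E[b\,\partial_BF]\ge p^{-3}\,\mathrm E\Big[e^{-\|d\|^2}\phi(A_0)\,\big|A_0\tanh(d^\top\delta/s)\big|\,\frac{z_0^2e^{-z_0^2/2}\,W}{(1+(\|\theta\|+\|z\|)^2)^{3/2}}\Big].$$

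With probability at least $1/2$, all of the following hold:

$$\|d-\delta\|\le C,\quad\|z\|\le C,\quad|z_0|\ge c\sqrt s,\quad|d^\top\delta|\ge c\sqrt{s\rho},\quad\|d'\|\ge c.$$

On this event, $\|d\|^2\le1.1\rho+C$ and $|A_0\tanh(d^\top\delta/s)|\ge c\sqrt s\,\rho/(1+\rho)$. By (5), also $W^2\ge c(1+\|\theta\|^2)/(1+\rho)$. Since $\phi(A_0)\ge\phi(\sqrt\rho)$,

$$\mathrm E[b\,\partial_BF]\ge c\,p^{-9/2}\rho\,e^{-1.7\rho}/(1+\|\theta\|^2).$$

For large $p$ this is at least twice the bound (6), uniformly in $\rho$ and $\theta$. Finally, Jensen's inequality over $\bar x_3$ gives $\mathrm E(1+\|\theta\|^2)^{-1}\ge c/(1+\operatorname{tr}G)\ge ce^{-\operatorname{tr}G}$. ∎

### 4.2. Second-order expansions

Here $M$ lies in the window $\mathcal W=\{\rho\ge1/(2\ell),\ \Lambda\le2\ell\}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-j})$ for every $j$, uniformly in $M$. We write $\tilde O(V)$ for a quantity bounded w.o.p. by $V(\log p)^C$.

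On $\mathcal W$, the quantities $\rho,\lambda,1-\lambda,q,\phi(\sqrt\rho),\Gamma$, the matrix $S$, and all their inverses are $\tilde O(1)$. The cutoff $\tau$ exceeds every power of $\log p$, yet $\tau=p^{o(1)}$.

Put

$$h=\sqrt p\,\Theta^\top\delta,\quad Y=\sqrt p\,T^\top d,\quad U=\sqrt p\,T^\top(d-\delta),\quad Z=\sqrt p\,d^\top z.$$

Gaussian and chi-square tail bounds show that $Y-h$, $U$ and $Z$ are $\tilde O(1)$. They also give, with errors $\tilde O(p^{-1/2})$,

$$\|d\|^2\simeq\rho+\sigma,\quad d^\top\delta\simeq\rho,\quad T^\top T\simeq S,\quad T^\top z\simeq\sigma\mathbf 1. \tag{7}$$

Since $d$ is independent of $(z,T)$ and $\mathrm E\,dd^\top=\delta\delta^\top+sI_p$, we have exactly

$$\mathrm E\,YU^\top=\sigma S,\quad\mathrm E\,YZ=\sigma(\rho+\sigma)\mathbf 1,\quad\mathrm E\,YY^\top=hh^\top+(\rho+\sigma)S-\rho G. \tag{8}$$

We shall also use the uniform Taylor expansion

$$F(A,B)=\Phi(A)-\tfrac12A\phi(A)B^2+O(B^4). \tag{9}$$

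**Lemma 2** *Let $M\in\mathcal W$ with $\|h\|\le2\tau$. Let $w=d+Ty/\sqrt p$ and $b=(\sigma\mathbf 1^\top y+y_0)/\sqrt p$, where $y\in\mathbb R^r$ and $y_0\in\mathbb R$ are random and $\tilde O(\tau)$. Then*

$$p\Delta=\frac{\lambda f}{2}\Big[\frac{2\sigma}{\rho}y^\top Y-\frac2\lambda y^\top U-y^\top Sy+2y_0Z-y_0^2\Big]+\tilde O(p^{-1/3}).$$

*Proof.* We have $w^\top\delta=d^\top\delta+y^\top(Y-U)/p$ and $\|w\|^2=\|d\|^2+(2y^\top Y+\|Ty\|^2)/p$. Also $b-w^\top z=(y_0-Z)/\sqrt p+\tilde O(\tau/p)$. By (7), with errors $\tilde O(\tau^2p^{-3/2})$,

$$A-A_0\simeq\frac{y^\top(Y-U)-\frac\lambda2(2y^\top Y+y^\top Sy)}{p\sqrt{\rho+\sigma}},\qquad B^2-B_0^2\simeq\frac{y_0^2-2y_0Z}{p(\rho+\sigma)}.$$

Insert these in (9), using $A_0=\lambda\sqrt{\rho+\sigma}+\tilde O(p^{-1/2})$ and $1-\lambda=\lambda\sigma/\rho$. ∎

The equalizer corresponds to $y=\hat\alpha(\hat\pi^\top Y)\hat\pi$ and $y_0=\hat\beta\hat\pi^\top Y$. Let $\pi=qS^{-1}\mathbf 1$, so that $\pi^\top S\pi=q$ and $\pi^\top\mathbf 1=1$. By (7), $(\hat\alpha,\hat\beta,\hat\pi)=(\alpha,\beta,\pi)+\tilde O(p^{-1/2})$. In the bracket of Lemma 2, the coefficient of $(\pi^\top Y)^2$ is $2\sigma\alpha/\rho-q\alpha^2-\beta^2$, which vanishes by (3). Thus, for $\|h\|\le2\tau$,

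$$p\Delta_{\rm eq}=J+\tilde O(p^{-1/3}),\qquad J=f\,\pi^\top Y\,(\lambda\beta Z-\alpha\pi^\top U)=\tilde O(\tau). \tag{10}$$

By (8) and (3), whatever the value of $h$,

$$\mathrm EJ=f\sigma(\rho\beta-q\alpha)=\Gamma. \tag{11}$$

**Lemma 3** *Let $M\in\mathcal W$, $A_\star=\|\Pi\delta\|$ and $\Delta_\star=\Phi(A_\star)-F(A_0,B_0)$. Then $\Delta_{\rm pl}=\Delta_\star+\tilde O(1/p)$. On $\{\|Y\|\le\tau\}$ we have $p\Delta_\star=\tilde O(\tau^2)$. On $\{\|Y\|>\tau\}$ we have $p\Delta_{\rm pl}\ge\tau^{3/2}$ w.o.p.*

*Proof.* Let $H=[d,T]$. Then $H^\top H=\mathrm EH^\top H+\tilde O(p^{-1/2})$ and $\mathrm EH^\top H\succeq\operatorname{diag}(\sigma,D)$. So $H^\top H$, its inverse and $c_*$ are $\tilde O(1)$.

The vector $H^\top w_{\rm pl}=(\hat\rho,T^\top d)$ differs from $H^\top\Pi\delta=H^\top\delta$ by $\tilde O(p^{-1/2})$. Hence $\|w_{\rm pl}-\Pi\delta\|=\tilde O(p^{-1/2})$. Since $A_\star\ge A_0$ and $1/A_0=\tilde O(1)$, the plug-in hyperplane has

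$$A=A_\star\cos\angle(w_{\rm pl},\Pi\delta)=A_\star+\tilde O(1/p).$$

By (7) and $Z=\tilde O(1)$, it also has $B=\tilde O(p^{-1/2})$. The first claim follows from (9).

Next let $T_0=T-d_0d_0^\top T$. Then $A_\star^2-A_0^2=\delta^\top T_0(T_0^\top T_0)^{-1}T_0^\top\delta$, where $T_0^\top T_0$ is a Schur complement of $H^\top H$. Moreover,

$$\sqrt p\,T_0^\top\delta=Y-U-\frac{d^\top\delta}{\|d\|^2}Y=(1-\lambda)Y+\tilde O(1).$$

As $0<A_0\le A_\star\le\sqrt\rho$ w.o.p., the quantity $p(\Phi(A_\star)-\Phi(A_0))$ is within a factor $(\log p)^C$ of the squared norm of this vector. Together with $F(A_0,B_0)=\Phi(A_0)+\tilde O(1/p)$, this gives the other two claims. ∎

### 4.3. Proof of Theorem 1

Let $\Delta$ be the conditional gain of the active hyperplane. By Lemma 1,

$$R_0-R(\hat\psi)\ge(1-1/p)\,\mathrm E[\chi\Delta]+p^{-6}\rho\,e^{-2\Lambda}. \tag{12}$$

*Outside the window.* Suppose first that $\Lambda>2\ell$. The difference $\hat\Lambda-\Lambda$ is a centered Gaussian of variance at most $C\Lambda/p$, plus a term bounded below by $-C$. So $\hat\Lambda-\ell\ge\Lambda/4$, except with probability $e^{-cp\Lambda}$. If instead $\Lambda\le2\ell$ and $\rho<1/(2\ell)$, then $1/\ell-\hat\rho\ge1/(4\ell)$, except with probability $Ce^{-cp/\ell^2}$.

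In both cases (4) gives $\mathrm E\chi^2\le\exp\{-(1+\Lambda)\log^2p\}$. By (2), $|\Delta|\le\|\delta\|$ and Cauchy–Schwarz,

$$|\mathrm E[\chi\Delta]|\le\frac\rho s\,\mathrm E[\chi\|d\|]\le p^{-7}\rho\,e^{-2\Lambda}.$$

Hence the right side of (12) is positive whenever $\rho>0$.

*Inside the window.* Let $\chi_0$ be (4) evaluated at $(\rho,\Lambda)$. By (7), $\chi=\chi_0(1+\tilde O(p^{-1/2}))$. We claim that

$$p\,\mathrm E[\chi\Delta]\ge\chi_0(\Gamma-p^{-1/4})-p^{-10}. \tag{13}$$

If $\|h\|>2\tau$, then $\|Y\|>\tau$ w.o.p. Lemma 3 gives $p\Delta\ge\tau^{3/2}\ge2\Gamma$ w.o.p., and (13) follows.

If $\|h\|\le2\tau$, then $p\Delta\ge J-\tilde O(p^{-1/3})$ whichever hyperplane is active. For the equalizer this is (10). For the plug-in hyperplane it follows from Lemma 3 and $J=\tilde O(\tau)$. Thus $p\chi\Delta\ge\chi_0(J-\tilde O(p^{-1/3}))$. The exceptional events contribute $O(p^{-j})$ for every $j$, because $|\Delta|\le1$ and $\mathrm EJ^2\le p$. Now (11) proves (13).

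On $\mathcal W$, both $\Gamma$ and $\rho e^{-2\Lambda}$ are at least $(\log p)^{-C}$. So (12) is again positive, which proves (i).

On $\mathcal B_K$ we have $\chi_0=1$ for large $p$, so (12) and (13) give (iii). Also $\chi=1$ w.o.p. there. Lemma 3 and (10) give $\Delta\ge\Delta_\star-\tilde O(\tau^2/p)$, and the reserve branch costs at most $1/p$. This proves (ii). ∎

### 4.4. Proof of Theorem 2

The inequality "$\ge$" follows from Theorem 1(iii) and the smoothness of $\Gamma$. For the converse, the symbols $\rho,S,q,\kappa,\lambda,f,\alpha,\beta$ denote values at $(\rho_0,G_0)$, and probabilities include the prior defined next.

*Step 1: the prior.* Draw independently $\delta\sim\mathcal N(0,\rho I_p/p)$, a matrix $\Theta_0$ with independent $\mathcal N(0,G_0/p)$ rows, and $\xi\sim\mathcal N(0,\omega^2)$. Set

$$\omega^2=\frac{(\kappa-1)q}{\lambda\rho},\qquad\Theta=\Theta_0+\frac{\xi}{\sqrt p}\,\delta\mathbf 1^\top.$$

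Draw $\nu$ independently from a centered isotropic Gaussian. Then $M\in\mathcal U_p$ w.o.p., so it suffices to bound the average gain of the Bayes classifier.

*Step 2: reduction to three vectors.* Let $v=x-u$. Apart from independent residuals, the data are $(u,d,T,v)$. Let the variance of $\nu$ tend to infinity at fixed $p$. Then $u=\nu+z$ becomes independent of $(\epsilon,d,T,v)$ in total variation, and can be discarded.

Put $a=s/(1+s)$. The vector $z+a(v-\epsilon\delta)$ is $\mathcal N(0,aI_p)$ and independent of $v-\epsilon\delta$. Hence

$$T+av\mathbf 1^\top=\eta\,\delta\mathbf 1^\top/\sqrt p+N,\qquad\eta=\xi+\epsilon a\sqrt p.$$

Here $N$ is independent of $(\epsilon,\xi,\delta,d,v)$ and has independent $\mathcal N(0,S'/p)$ rows, with $S'=G_0+pa\mathbf 1\mathbf 1^\top+D=S+O(1/p)$.

Let $q'=(\mathbf 1^\top S'^{-1}\mathbf 1)^{-1}$ and $t'=q'(T+av\mathbf 1^\top)S'^{-1}\mathbf 1$. The residual $T+av\mathbf 1^\top-t'\mathbf 1^\top$ is independent noise. We are left with

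$$d=\delta+\sqrt s\,g_1,\qquad v=\epsilon\delta+\sqrt{1+s}\,g_2,\qquad\sqrt p\,t'=\eta\delta+\sqrt{q'}\,g_3,$$

where the $g_i$ are independent standard Gaussian vectors.

We condition on $|\eta|\le\log^2p$. This changes all probabilities by $O(p^{-j})$ for every $j$, and by symmetry it preserves the law of $(\epsilon,\delta,d,v)$.

*Step 3: the posterior odds.* Given $(\epsilon,d,v)$, we have $\delta\sim\mathcal N(m_\epsilon,s_1I_p)$, where

$$s_1=\Big(\frac p\rho+\frac1s+\frac1{1+s}\Big)^{-1}=\frac{\lambda\sigma}{p}+O(p^{-2}),\qquad m_\epsilon=s_1\Big(\frac ds+\frac{\epsilon v}{1+s}\Big).$$

With $X=d^\top v$, the posterior log-odds of $\epsilon$ are therefore

$$L=\frac{2s_1X}{s(1+s)}+\log\frac{I(1)}{I(-1)},\qquad I(\epsilon)=\int_{|\eta|\le\log^2p}e^{\Psi(\epsilon,\eta)}\,d\eta, \tag{14}$$

$$\Psi(\epsilon,\eta)=-\frac{(\eta-\epsilon a\sqrt p)^2}{2\omega^2}-\frac p2\log(q'+s_1\eta^2)-\frac{\|\sqrt p\,t'-\eta m_\epsilon\|^2}{2(q'+s_1\eta^2)}.$$

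Regard $\epsilon$ in these formulas as a variable in $[-1,1]$. Put $Y'=\sqrt p\,d^\top t'$, which is $O(\log p)$ w.o.p. The quantities $X$, $v^\top t'$ and $v^\top m_\epsilon$ are $\tilde O(1)$. With errors $\tilde O(p^{-1/2})$,

$$\|t'\|^2\simeq q',\qquad\|m_\epsilon\|^2\simeq\lambda\rho,\qquad\sqrt p\,m_\epsilon^\top t'\simeq\lambda Y'.$$

In $\Psi$, the $\eta$-dependence of the logarithm cancels that of the $\|t'\|^2$ term up to $\tilde O(p^{-1/2})$. Thus, uniformly in $\epsilon$ and $\eta$,

$$\Psi(\epsilon,\eta)=\Psi(0,0)-\frac{\eta^2}2\Big(\frac1{\omega^2}+\frac{\lambda\rho}q\Big)+\frac{\lambda Y'\eta}{q}+\tilde O(p^{-1/2}).$$

Direct differentiation of the exact formula for $\Psi$ gives

$$\partial_\epsilon\Psi=\frac{\sigma\eta}{\sqrt p}\Big(\frac1{\omega^2}+\frac{\lambda\,v^\top t'}{q}\Big)+\tilde O(1/p).$$

By the first expansion, the mean of $\eta$ under the density $e^\Psi/I(\epsilon)$ is $(\kappa-1)Y'/(\kappa\rho)+\tilde O(p^{-1/2})$. The truncation is negligible here because $Y'=O(\log p)$. Now $\partial_\epsilon\log I$ is the mean of $\partial_\epsilon\Psi$ under this density. Integrating over $[-1,1]$ and using (3), we obtain

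$$L=2\lambda(X+V)+\tilde O(1/p),\qquad V=\frac{Y'}{\sqrt p}\,(\beta+\alpha\,v_\perp^\top t'). \tag{15}$$

Here $v_\perp$ is the component of $v$ orthogonal to $d$. We used $v^\top t'-v_\perp^\top t'=XY'/(\sqrt p\,\|d\|^2)=\tilde O(p^{-1/2})$.

*Step 4: the Bayes gain.* The nearest-mean rule is $\operatorname{sign}X$. The average gain of the Bayes rule over it is

$$\mathrm E\big[\tanh(|L|/2)\,1_{\{LX<0\}}\big].$$

By (15), the integrand is w.o.p. at most $\lambda(e_p-|X|-V\operatorname{sign}X)_+$, where $e_p=(\log p)^C/p$.

Condition on $(\epsilon,\delta,d,t',v_\perp)$, which fixes $V=\tilde O(p^{-1/2})$. Then $X\sim\mathcal N(\epsilon d^\top\delta,(1+s)\|d\|^2)$, and its density is $f+\tilde O(p^{-1/2})$ on $|X|\le|V|+e_p$. Integrating in $X$ bounds the average gain by

$$\tfrac12\lambda f\,\mathrm EV^2+\tilde O(p^{-3/2}).$$

Given $(\epsilon,\delta,d,t')$, the variable $v_\perp^\top t'$ is Gaussian, with mean $\tilde O(p^{-1/2})$ and variance $q+\tilde O(p^{-1/2})$. Moreover,

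$$\mathrm EY'^2=\omega^2\rho^2+q(\rho+\sigma)+O(1/p)=\kappa q(\rho+\sigma)+O(1/p).$$

Up to $\tilde O(p^{-1/2})$, the average gain multiplied by $p$ is therefore at most

$$\tfrac12\lambda f\,\kappa q(\rho+\sigma)(\beta^2+q\alpha^2)=f\sigma\kappa q\alpha=\Gamma,$$

by (3). ∎

### 4.5. Proofs of the propositions

*Proposition 1.* Here $h=0$, so $Y=\tilde O(1)$ and $c_*=1-\lambda+\tilde O(p^{-1/2})$. After division by $1-c_*$, which is positive w.o.p., the plug-in hyperplane has the form of Lemma 2 with $y_0=0$ and $y=\frac\sigma\rho S^{-1}Y+\tilde O(p^{-1/2})$. Thus

$$p\Delta_{\rm pl}=\frac{\lambda f}2\Big[\frac{\sigma^2}{\rho^2}Y^\top S^{-1}Y-\frac{2\sigma}{\lambda\rho}Y^\top S^{-1}U\Big]+\tilde O(p^{-1/3}).$$

By (8), the bracket has mean $-\frac{\sigma^2}{\rho^2}[(\rho+\sigma)r+\rho\operatorname{tr}S^{-1}G]$. ∎

*Proposition 2.* Translating by $-u$ shows that $\psi$ depends only on $d$, $v=x-u$, the target residuals and the source samples. Fix $\nu$ and the source means, and draw $\delta\sim\mathcal N(0,I_p)$. The residuals and source samples are then independent of $(\epsilon,d,v)$.

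As in the first term of (14), the posterior log-odds are a positive multiple of $d^\top v$. So the nearest-mean rule is Bayes among such classifiers, and $R(\psi)-R_0$ has nonnegative prior mean. This function of $\delta$ is continuous and nonpositive, hence identically zero. ∎

## 5. CONCLUDING REMARKS

For a balanced Gaussian target in large dimension, the limiting optimum of [1] can be reached without negative transfer at any configuration of the means. Unrelated sources, which harm the plug-in rule, guarantee a gain of $(\Gamma+o(1))/p$ and no more. This requires correcting the labels and the threshold together, and retaining the position of the sources relative to the target.

The guaranteed gain is small. Our cutoffs were chosen to simplify the proofs, and we do not claim that $p_0$ is of practical size. The analysis also relies on equal target sample sizes, which make $d$ independent of $u$. Unequal sizes, unknown covariances and a growing number of classes are not covered.
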